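# Streaming over the Multi-hop Relay Network: Exact Capacity for Bounded Total Erasures above a Linear Delay Threshold, and Bounds for Every Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source streams messages to a destination through a chain of relays, and each message must be decoded within $T$ slots. Link $j$ erases at most $N_j$ packets, either in total (the deterministic model) or in every $T+1$ consecutive slots (the sliding window model). Let $N=\sum_jN_j$ and $T\ge N\ge1$. Domanovitz et al. showed that the rate $(T+1-N)/(T+1-N+\max_jN_j)$ can be approached. We prove that, in both models, this rate is optimal only when the first link that can erase is also a worst link. For the deterministic model we find the capacity, for any number of relays, whenever $T-N$ is at least four times the sum of the $N_j$ before the first worst link. This covers all $T\ge5N$. For every $T\ge N$ and both models, we determine the least redundancy (the reciprocal of the capacity, minus one) within an additive error of one and within a constant factor. On some networks the rate improves by a factor of order $N/\log N$. All rates are approached as the packet size grows.

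## I. Introduction

In a video call or an online game, a packet that arrives late is of no use. There is often no time for retransmission, so losses must be repaired by a code with a decoding deadline. Such streaming codes were introduced for burst erasures in [2]. The capacity of a single link with arbitrary erasures is also known [3], [4].

Fong et al. [5] added one relay and found the best rate when the relay ignores the erasure pattern. Domanovitz, Khisti, Tan, Zhu and Apostolopoulos [1] obtained the analogous rate for any number of relays, by letting each relay reorder its symbols and describe the order in a header. They also stated a matching upper bound.

It was later found that a single relay can exceed this rate by adapting to the erasures it observes [6], [7]. The case $N_1=1$ is studied in [8], and shorter adaptive codes are given in [9]. Other recent work treats burst erasures with one non-adaptive relay [10] and random erasures with many relays [11]. For adversarial erasures and more than one relay, we know of no rate above that of [1].

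The rate of [1] shortens the delay available to each link by the erasures of all the other links. In this paper we show that, in the deterministic model and above a linear delay threshold, only the erasures of the later links need to be subtracted. We also give new upper and lower bounds that hold for every delay and in both models.

The rest of this section gives the model, the known and new results, and an example. Section II proves the upper bounds, and Section III presents the coding scheme. Section IV compares the two for every delay. Section V gives numerical values, Section VI treats longer sliding windows, and Section VII concludes.

### A. Network Model

The nodes are a source $r_0$, relays $r_1,\dots,r_L$ and a destination $r_{L+1}$. Link $j$ joins $r_{j-1}$ to $r_j$. Fix any finite field $\mathbb F$.

In slot $t\ge0$ the source obtains a message $\mathbf s_t\in\mathbb F^k$, and links $1,\dots,L+1$ are then used in this order within the slot. Link $j$ carries one packet in $\mathbb F^{n_j}$, which is either delivered or replaced by an erasure symbol. There is no feedback.

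As in [1], we consider two erasure models.

- In the **deterministic model**, link $j$ erases at most $N_j$ packets in total. The main theorems of [1] are stated in this model.
- In the **sliding window model**, link $j$ erases at most $N_j$ packets in any $T+1$ consecutive slots.

### B. Standard Definitions and Known Results

**Definition 1.** In a *streaming code*, each source packet is a function of the messages obtained so far, and each relay packet is a function of all that the relay has observed so far. The destination must recover $\mathbf s_t$ by slot $t+T$, for all messages and all admissible erasure patterns. The rate is $k/\max_jn_j$.

**Definition 2.** A vector $(\rho_1,\dots,\rho_{L+1})$ is *achievable* if, for every $\varepsilon>0$, some code has $n_j/k\le\rho_j+\varepsilon$ for all $j$. The suprema of the rates in the two models are denoted by $C$ and $C^{\rm sw}$. Thus $C^{\rm sw}\le C$.

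Write $N=\sum_jN_j$, $N_{\max}=\max_jN_j$ and $x^+=\max\{x,0\}$. The capacity is zero for $T<N$ [1], so we assume $T\ge N\ge1$ throughout. For $1\le j\le L+2$, put
$$A_j=\sum_{l<j}N_l,\qquad K_j=T+1-N+A_j .$$
Then $K_{j+1}=K_j+N_j$ and $K_{L+2}=T+1$. We also use the harmonic sum
$$S(x)=\sum_{w=K_1}^{x-1}\frac1w .$$

**Theorem 1** ([1, Theorem 3 and Remark 1]). *In both models there are codes whose rate tends, as the field size grows, to*
$$R_0=\frac{K_1}{K_1+N_{\max}} .$$

For $L=1$, Facenda et al. [7, Theorem 1] achieve
$$\rho_1=1+\frac{N_1}{K_1},\qquad \rho_2=\frac{K_1+N_2}{K_2}+S(K_2).\tag{1}$$
The resulting rate exceeds $R_0$ when $N_2>N_1\ge1$. The upper bound $R_0$ stated in [1, Theorem 2] therefore does not hold for adaptive relays. Its proof uses a different upstream erasure pattern for each message, and the packets of an adaptive relay change with that pattern.

### C. Main Results

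We begin with upper bounds on the rate that hold for arbitrary relays.

**Theorem 2.** *In either model, every code satisfies the following for every link $j$:*

(a) $\displaystyle \frac{n_j}{k}\ge1+\frac{N_j}{K_j}$;

(b) $\displaystyle \frac{n_j}{k}\ge\sum_{i=0}^{N_j}\frac1{\min\{K_1+i,K_j\}}$;

(c) $\displaystyle \frac{n_j}{k}\ge1+\frac{bK_1}{2(K_1+b)^2}$ *for every integer $1\le b\le N_j$.*

Our main result is that (a) is attained above a linear delay threshold.

**Theorem 3.** *Consider the deterministic model. If $J\in\{1,\dots,L+1\}$ satisfies $T\ge N+4A_J$, then*
$$\rho_j=1+\frac{N_j}{K_{\min\{j,J\}}},\qquad 1\le j\le L+1,$$
*is achievable. In particular, if $J$ is the first link with $N_J=N_{\max}$ and $T\ge N+4A_J$, then*
$$C=\min_{1\le j\le L+1}\ \frac{T+1-\sum_{l\ge j}N_l}{T+1-\sum_{l>j}N_l}.\tag{2}$$

The condition holds whenever $T\ge5N$. Remark 2 in Section IV shows that the constant 4 cannot be replaced by a constant below 1.

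The next theorem has no threshold.

**Theorem 4.** *In both models, for every $T\ge N$ and every $J\in\{1,\dots,L+1\}$, the following vector is achievable:*
$$\rho_j=\begin{cases}1+\dfrac{N_j}{K_j}+S(K_j),&j<J,\\[2mm]\dfrac{K_1+N_j}{K_J}+S(K_J),&j\ge J.\end{cases}$$

The choice $J=1$ gives the rate $R_0$, and the choice $L=1$, $J=2$ gives (1). Choosing $J$ well gives the least redundancy up to constants. Define
$$\Gamma=\max_j\Gamma_j,\qquad\Gamma_j=\sum_{i=0}^{N_j-1}\frac1{\min\{K_1+i,K_j\}} .$$

**Corollary 1.** *For every $T\ge N$, and for $C^*$ equal to either $C$ or $C^{\rm sw}$,*
$$\Big|\frac1{C^*}-1-\Gamma\Big|<1\qquad\text{and}\qquad\frac\Gamma9\le\frac1{C^*}-1\le2\Gamma .$$

**Corollary 2.** *For every $T\ge N$ and in either model, the capacity equals $R_0$ if and only if the first nonzero entry of $(N_1,\dots,N_{L+1})$ equals $N_{\max}$. Otherwise it is strictly larger.*

**Remark 1.** The two models are treated as interchangeable in [7, Remark 1]. We keep them apart because the code of Theorem 3 changes its state permanently after an erasure. In the range of (2), an upper bound below (2), such as a three-node bound of the kind reported in [7], [8], can apply only to the sliding window model.

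### D. Motivating Example

Let $L=1$, $N_1=1$, $N_2=2$ and $T=7$. Then $R_0=5/7$, and (1) gives rate $30/41$. We achieve $3/4$, apart from a header, with $k=360$ and $n_2=480$.

The source uses a diagonally interleaved systematic $[6,5]$ maximum-distance separable (MDS) code. Until it sees an erasure, the relay does the same with an $[8,6]$ code. It treats the two halves of each message as separate *layers*. Each diagonal of a layer occupies a cell of 30 symbols in each of 8 slots.

Suppose that link 1 erases slot $c$. The relay recovers 72 symbols of $\mathbf s_c$ in each of the next five slots. It sends them in slots $c+1,\dots,c+7$ with a systematic $[7,5]$ code.

To make room, the relay opens no more diagonals. It encodes each new message by itself, with an $[8,6]$ code spread over 8 slots. This has the same long-run cost, but it sends the data later. The first layer switches at once. The second layer switches gradually: for $1\le u\le5$, it still places $30(5-u)$ symbols of $\mathbf s_{c+u}$ in the diagonals that are already open. The numbers of symbols sent are as follows.

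| Slot | $c+1$ | $c+2$ | $c+3$ | $c+4$ | $c+5$ | $c+6$ | $c+7$ | $c+8$ |
|---|---|---|---|---|---|---|---|---|
| $\mathbf s_c$ | 72 | 72 | 72 | 72 | 72 | 72 | 72 | 0 |
| First layer | 90 | 120 | 150 | 180 | 210 | 210 | 210 | 240 |
| Second layer | 190 | 175 | 165 | 160 | 160 | 160 | 160 | 190 |
| Total | 352 | 367 | 387 | 412 | 442 | 442 | 442 | 430 |

From then on each layer uses at most 240 symbols per slot. The first layer frees space early and the second frees it late.

The general scheme reserves such a pair of layers for each possible erasure before link $J$. With several relays there is a further difficulty: once a layer has switched, one erasure delays many of its messages on all later links. We will show that the total cost of an erasure on link $i$ is still at most $k/K_i$ symbols per slot.

## II. Proof of the Upper Bounds

It suffices to treat the deterministic model. Fix a link $j$ and admissible erasure patterns on links $1,\dots,j-1$. The packet $X_t$ sent on link $j$ is then a function of $\mathbf s_0,\dots,\mathbf s_t$. The first lemma is the consecutive-burst argument of [5], [1].

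**Lemma 1.** *The message $\mathbf s_m$ is determined by the earlier messages together with any $K_j$ of the packets $X_m,\dots,X_{m+K_{j+1}-1}$.*

*Proof.* Suppose that two message sequences first differ at $m$, but produce the same packets in $K_j$ of these slots. Erase the other $N_j$ slots on link $j$. On each link $l>j$, erase slots $m+K_l,\dots,m+K_{l+1}-1$. By induction on $l\ge j$, node $r_l$ has the same observations under both sequences through slot $m+K_{l+1}-1$. For the destination this slot is $m+T$, a contradiction. ∎

### A. Proof of Theorem 2(a)

This is the usual periodic-erasure argument [3]. Keep the packets $X_t$ with $t\bmod K_{j+1}<K_j$. By Lemma 1 and induction, the kept packets among the first $(a+1)K_{j+1}$ determine the first $aK_{j+1}$ messages. Hence $aK_{j+1}k\le(a+1)K_jn_j$. Let $a\to\infty$. ∎

### B. Proof of Theorem 2(b)

Let each link $l<j$ erase slots $A_l,\dots,A_{l+1}-1$. By induction along the path, the packets $X_t$ with $t<A_j$ are constants. Take independent uniform messages and measure entropy to base $|\mathbb F|$. Relabel the packets and messages as
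$$Y_t=X_{A_j+t-1}\quad(t\ge1),\qquad u_i=\mathbf s_{i-K_1}\quad(i\ge K_1).$$
Put $w_i=\min\{i,K_j\}$ and $I_i=[\,i-w_i+1,\ i+N_j\,]$. Lemma 1 becomes
$$u_i\text{ is a function of }u_{<i}\text{ and any }w_i\text{ of the packets }Y_t,\ t\in I_i.\tag{3}$$

These demands resemble those of the nested receivers in [12]. We apply the sum-rate argument of multilevel diversity coding [13].

The interval $I=[\max\{1,K_1+N_j-K_j+1\},\,K_1+N_j]$ has $w_{K_1+N_j}$ elements. It is contained in $I_i$ for $K_1\le i\le K_1+N_j$. Let $g_i(w)$ be the average of $H(Y_B\mid u_{<i})/w$ over all $w$-element subsets $B$ of $I$. Han's inequality [14, Theorem 17.6.1] states that such an average is nonincreasing in $w$. By (3),
$$g_i(w_i)=\frac k{w_i}+g_{i+1}(w_i),\qquad K_1\le i\le K_1+N_j .$$
The last term is nonnegative, and for $i<K_1+N_j$ it is at least $g_{i+1}(w_{i+1})$. Therefore
$$n_j\ge g_{K_1}(w_{K_1})\ge\sum_{i=K_1}^{K_1+N_j}\frac k{w_i}.\qquad∎$$

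### C. Proof of Theorem 2(c)

Keep the same erasure pattern. For $0\le b'\le N_j$, induction on (3) gives
$$u_{\le c}\text{ is a function of }Y_1,\dots,Y_{c+b'}\text{ with any at most }b'\text{ of them removed.}\tag{4}$$
For $l\ge0$, define
$$z_t(c)=I(Y_t;u_c\mid Y_{<t},u_{<c}),\qquad Z_t(l)=\sum_{c\le t+l}z_t(c),\qquad q_t=n_j-H(Y_t\mid Y_{<t}).$$
All three are set to zero for $t\le0$, and $z_t(c)=0$ for $c<K_1$. The chain rule and (4) with $b'=0$ give
$$z_t(c)=0\ \ (t>c),\qquad\sum_tz_t(c)=k\ \ (c\ge K_1),\qquad\sum_cz_t(c)\le n_j-q_t.\tag{5}$$

We claim that, for every integer $t$,
$$\sum_{x=t}^{t+b-1}Z_x(l)\le\sum_{x=t+b}^{t+2b+l-1}q_x.\tag{6}$$
Let $B$ and $F$ be the sets of positive indices in the left and right sums, and let $c=t+b+l-1$. We may assume that $B$ is nonempty. By (4), $u_{\le c}$ is a function of $(Y_{<t},Y_F)$. Hence the left side of (6) is at most
$$I(Y_B;u_{\le c}\mid Y_{<t})\le I(Y_B;Y_F\mid Y_{<t})\le|F|\,n_j-H(Y_F\mid Y_{<t+b}),$$
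and the last expression is the right side of (6).

Let $\alpha=b/(2(K_1+b)^2)$ and $\lambda=\exp(-\alpha)$. Write $\langle f\rangle=(1-\lambda)\sum_{t\ge1}\lambda^{t-1}f_t$. Multiplying (6) by $(1-\lambda)\lambda^{t-1}$ and summing over all integers $t$ gives
$$b\,\langle Z(l)\rangle\le(b+l)\,\lambda^{-2b-l}\langle q\rangle.\tag{7}$$

For every integer $d\ge0$ we have $\lambda^d\le\lambda^{2K_1}+(1-\lambda)\sum_{d\le l<2K_1}\lambda^l$. With (5), this yields
$$\sum_c\lambda^{c-t}z_t(c)\le\lambda^{2K_1}(n_j-q_t)+(1-\lambda)\sum_{l=0}^{2K_1-1}\lambda^lZ_t(l).$$
Apply $\langle\cdot\rangle$ to both sides. By (5), the left side becomes $k\lambda^{K_1-1}$. On the right, use (7), $1-\lambda\le\alpha$ and $\sum_{l<2K_1}(b+l)\le2K_1(K_1+b)$. We obtain
$$k\lambda^{K_1-1}\le\lambda^{2K_1}n_j+\langle q\rangle\,\lambda^{-2b}\Big(\frac{K_1}{K_1+b}-\lambda^{2(K_1+b)}\Big).$$
The bracket is at most zero, because $\lambda^{2(K_1+b)}=\exp(-b/(K_1+b))\ge K_1/(K_1+b)$. Thus $n_j/k\ge\exp(\alpha K_1)\ge1+\alpha K_1$. ∎

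## III. Layered Adaptive Forwarding

Fix $J$. Links $1,\dots,J$ adapt to the erasures, and the later links repeat the schedule of link $J$ with a fixed delay. Put
$$\hat K_j=K_{\min\{j,J\}},\qquad D_j=K_j-\hat K_j,\qquad1\le j\le L+2 .$$
We regard the destination as the sender on a fictitious link $L+2$. Sections III-A to III-C use only the sliding window constraint, so they apply to both models.

The scheme uses several known ideas. Headers and delayed forwarding come from [1], and coding each message by itself appears in [4]. Varying the rate within a message, and forwarding symbols that are corrupted by earlier messages, come from [7]. The new steps are a rule for carrying variable rates through many relays (Lemma 2) and the switching of layers in Section III-D.

### A. Headers

We work over an extension of $\mathbb F$ with more than $2^{T+1}$ elements, which does not change the ratios $n_j/k$. We choose $k$ so that all numbers of symbols below are integers. Negative slots have zero messages and no erasures.

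Every transmitted symbol is a linear form in the message symbols, and zero forms are not sent. The *load* of a packet is the number of symbols it carries. Its header lists the following for the last $T+1$ slots, using terms defined below.

1. The coefficients and the role of each symbol that the sender transmitted.
2. The erasures that the sender *knows of*, that is, has observed or has read in a header. In Section III-D each comes with its ordinal number on its link.
3. The batches that the sender has *heard of*, that is, has created or has read in a header, with their weights and paces.
4. On links $j\ge J$, lists 2 and 3 as they stood at $r_{J-1}$ in each of these slots, as far as the sender has them.

Link $l$ delivers at least one of any $N_l+1$ consecutive packets. Hence, for $j>J$, node $r_{j-1}$ has the slot-$\tau$ lists of $r_{J-1}$ by slot $\tau+D_j$.

Each form will involve only the last $2T+1$ messages. With times recorded relative to the current slot, the header therefore has bounded length. It does not depend on the message values, so many parallel copies of the scheme can share one header. It thus suffices to bound the load on link $j$ by $\rho_jk$ and to pad shorter packets.

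### B. Forwarding a Batch

**Definition 3.** A *batch* is a space $U$ of linear forms, with an integer *stamp* $m$ and a *weight* $\beta\ge\dim U$. Its *step* $a$ on link $j$ is slot $m+D_j+a-1$. The *deficit* of a node is the codimension in $U$ of the span of the forms of this batch that the node holds.

**Definition 4.** Let $w:\{0,1,\dots\}\to\{1,\dots,\hat K_j\}$ be nonincreasing. A batch has *pace* $w$ on link $j$ if, for every $a\ge0$, the deficit of $r_{j-1}$ after its reception in step $a$ is at most
$$\beta\,\frac{(\hat K_j-a)^+}{w(a)} .$$

If a batch has pace $w$ on link $j$, then $r_{j-1}$ sends $\beta/w(a)$ combinations of the forms it holds in each step $a=1,\dots,\hat K_j+N_j$. A node that has not heard of the batch holds none of it and sends nothing.

**Lemma 2.** *The combinations can be chosen causally so that the following hold.*

(a) *Let $j<J$. Among steps $1,\dots,\min\{a,K_{j+1}\}$ on link $j$, let $e(a)$ be the number erased and let $a^*$ be the last one delivered, with $a^*=0$ if there is none. Then on link $j+1$ the batch has pace*
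$$w'(a)=w(a^*)+N_j-e(a).$$

(b) *Let $j\ge J$. Then the batch has pace $w$ on link $j+1$. This remains true if some of the steps $1,\dots,a_0$ are skipped, provided that $\dim U\le\beta(K_J-a)^+/w(a)$ for all $a\le a_0$.*

*Proof.* We choose the forms one at a time, as in generic linear network coding [15]. Each of the at most $2^{T+1}$ erasure patterns on the earlier steps determines a subspace of the sender's space: the span of the forms delivered earlier and of those already chosen in this step. The sender chooses a form outside all of these subspaces that are proper. The field is large enough for such a form to exist.

Write $K=\hat K_j$. Let $d(a)$ and $d'(a)$ be the deficits of the sender and the receiver after step $a$, with the convention $d(0)=d'(0)=\dim U$. The pace bound holds for $d(0)$ because $w(0)\le K$. Let $y_a=\beta/w(a)$ if step $a$ is neither erased nor skipped, and $y_a=0$ otherwise. Our choice gives $d'(a)=\max\{d(a),\,d'(a-1)-y_a\}$, so
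$$d'(a)=\max_{0\le\sigma\le a}\Big\{d(\sigma)-\sum_{\sigma<x\le a}y_x\Big\}.\tag{8}$$

(a) Let $a\le K+N_j$, and apply (8) to $d'(a^*)=d'(a)$. Terms with $\sigma\ge K$ are at most zero. For the other terms, at least $a-\sigma-e(a)$ steps in $(\sigma,a^*]$ are delivered, and each has $y_x\ge\beta/w(\sigma)$. Since $w(\sigma)\ge w(a^*)$ and $\dim U\le\beta$,
$$d'(a)\le\beta\min\Big\{1,\ \frac{(K+e(a)-a)^+}{w(a^*)}\Big\}.\tag{9}$$
For $y>0$ and $\delta\ge0$ we have $\min\{1,x^+/y\}\le(x+\delta)^+/(y+\delta)$. Taking $\delta=N_j-e(a)$ gives $d'(a)\le\beta(K_{j+1}-a)/w'(a)$. In particular, the deficit is zero from step $K_{j+1}$ on. Finally, $w'$ is nonincreasing and takes values in $[1,K_{j+1}]$.

(b) Step $a$ on link $j+1$ is step $a+N_j$ on link $j$. We must therefore show that $d'(a+N_j)\le\beta(K-a)/w(a)$ for $0\le a\le K$. In (8), a term with $\sigma\ge a$ is at most $d(a)$. If $\sigma<a$, then at least $a-\sigma$ steps in $(\sigma,a+N_j]$ are delivered, so the term is at most $\beta(K-a)/w(\sigma)\le\beta(K-a)/w(a)$.

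Now allow skipped steps. For $a\le a_0$ the claim follows from the bound on $\dim U$. For $a>a_0$, the terms with $\sigma\ge a_0$ are unchanged. A term with $\sigma<a_0$ is at most $\dim U-\sum_{a_0<x\le a+N_j}y_x$, which is bounded in the same way as the term $\sigma=a_0$. ∎

### C. The Streaming Code

Split the message coordinates into *layers*. A layer of width $\gamma$ has *quotas*
$$\gamma=p_0(t)\ge p_1(t)\ge\dots\ge p_J(t)\ge0,$$
which will be chosen in Sections III-D and III-E. Each layer is handled as follows.

1. **Direct symbols.** Let $j\le J$, and suppose that slot $t$ is not erased on any link before $j$. Then $r_{j-1}$ has the first $p_{j-1}(t)$ symbols of this layer of $\mathbf s_t$ in slot $t$. It sends the first $p_j(t)$ of them uncoded. The others form an *ordinary batch* with stamp $t$, weight $p_{j-1}(t)-p_j(t)$ and constant pace $K_j$ on link $j$.

2. **Diagonals.** On link $j\le J$, diagonal $m$ consists of $\gamma/K_j$ parallel codewords of a systematic $[K_j+N_j,K_j]$ MDS code. Their $a$-th coordinates form a *cell*, which is sent in slot $m+a-1$. The direct symbols of slot $t$ fill the information cells of diagonals $t-K_j+1,\dots,t$, in this order. Unused places hold zero.

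3. **Rescue batches.** Suppose that link $i<J$ is the first link to erase slot $t$. Then $r_i$ replaces the lost direct symbols by the *rescue batch* of Lemma 3(a).

4. **Diagonal batches.** On link $J$, the span of the cells of diagonal $m$ is a *diagonal batch* with stamp $m$ and weight $\gamma$.

5. **Forwarding.** Every batch is forwarded to the destination by Lemma 2.

We call ordinary and rescue batches *message batches*. On links $j>J$, step $a$ of a message batch with stamp $m$ is skipped if $r_{J-1}$ had not heard of it by slot $m+a-1$. Lemma 2(b) permits this, because the deficit of $r_{J-1}$ was $\dim U$ up to that step.

Part (a) of the next lemma adapts [7, Proposition 1].

**Lemma 3.**

(a) *In item 3, node $r_i$ can compute, for each lost direct symbol, that symbol plus a linear form in earlier messages. These forms span a batch with stamp $t$, weight $p_i(t)$ and pace $K_{i+1}-e(a)$ on link $i+1$, where $e(a)$ counts erasures on link $i$ as in Lemma 2(a).*

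(b) *A diagonal batch has constant pace $K_J$ on link $J+1$.*

*Proof.* (a) For $1\le v\le K_i$, the $v$-th information cell of slot $t$ belongs to diagonal $t-K_i+v$. This diagonal has $K_i-v$ cells before slot $t$, which hold symbols of earlier messages. It ends in slot $t+v+N_i-1$, so it includes the first $v$ delivered slots after $t$.

By the MDS property, the lost cell is a linear combination of the $K_i-v$ earlier cells and the $v$ delivered ones. The relay computes the contribution of the delivered cells, which has the required form.

Write $p=p_i(t)$. After step $a\le K_{i+1}$, the relay has seen $v=a-e(a)$ delivered slots. Since $p\le\gamma$, its deficit is at most
$$\Big(p-\frac{v\gamma}{K_i}\Big)^+\le p\,\frac{(K_i+e(a)-a)^+}{K_i}.$$
This is (9) with weight $p$ and $w\equiv K_i$, and the pace follows as it did there.

(b) By slot $m+N_J+a-1$, where $a\le K_J$, node $r_J$ has at least $a$ cells of diagonal $m$. Any $K_J$ cells span the batch, so the deficit is at most $\gamma(K_J-a)/K_J$. ∎

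**Lemma 4.** *The destination recovers $\mathbf s_t$ by slot $t+T$.*

*Proof.* Every batch has a pace on link $L+2$. If its stamp is $m$, the destination's deficit is therefore zero in step $K_J$, which is slot $m+T$.

Each symbol of $\mathbf s_t$ lies in an ordinary batch with stamp $t$, or in a diagonal batch with stamp at most $t$, or, after a form in earlier messages is added, in a rescue batch with stamp $t$. Induction on $t$ completes the proof. ∎

We now describe the load. Fix a link $j$ and a slot $\tau+D_j$, and put
$$h=\min\{j,J\},\qquad K=K_h,\qquad\mathcal W=\{\tau-K-N_j+1,\dots,\tau\}.$$
Note that $|\mathcal W|=K+N_j\le T+1$. Let $P(m)$ be the sum of $p_h(m)$ over the layers.

**Lemma 5.**

(a) *Only stamps $m\in\mathcal W$ contribute to the load. A nonzero diagonal $m$ of link $h$ contributes at most $\gamma/K$. A message batch contributes only if $r_{h-1}$ has heard of it by slot $\tau$. It then contributes at most its weight divided by its pace on link $h$ in slot $\tau$.*

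(b) *Suppose that a message batch with stamp $m$ is an ordinary batch first sent on link $i$, or a rescue batch for an erasure on link $i$. Then the pace in (a) equals $K-\sum_{l=i}^{h-1}e_l$. Here $e_l$ counts some of the erasures of link $l$ in slots $m,\dots,m+K_{l+1}-1$, all of them known to $r_{h-1}$ in slot $\tau$.*

(c) *The ordinary batches with stamp $m$ on link $h$ have total weight at most $k-P(m)$. If a link before $h$ erases slot $m$, then all message batches with stamp $m$ have total weight $k$, of which rescue batches make up at least $P(m)$.*

*Proof.* Part (a) restates the transmission rules. Part (b) follows by iterating Lemma 2(a), starting from item 1 or Lemma 3(a).

For (c), the weights of the ordinary batches of one layer telescope. Their sum is $\gamma-p_h(m)$ if no link before $h$ erases slot $m$. If link $i<h$ is the first to erase it, the sum is $\gamma-p_i(m)$, and the rescue batch has weight $p_i(m)\ge p_h(m)$. ∎

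### D. Proof of Theorem 3

If $A_J=0$, the achievability claim is a case of Theorem 4, which is proved below. Assume that $A_J\ge1$. The hypothesis on $T$ reads $K_1-1\ge4A_J$.

**Layers.** For each link $i<J$ and each $\nu\in\{1,\dots,N_i\}$, create an *abrupt* layer and a *gradual* layer, each of width
$$\gamma_i=\frac{k\,K_1K_J}{2A_JK_iK_{i+1}} .$$
The widths add up to $k$, because
$$\sum_{i<J}\frac{N_i}{K_iK_{i+1}}=\frac1{K_1}-\frac1{K_J}=\frac{A_J}{K_1K_J}.$$

Suppose that the $\nu$-th erasure of link $i$ occurs in slot $c$. Node $r_i$ then *switches* these two layers. For $i<l\le J$ and $u\ge0$, their quotas are
$$p_l(c+u)=0\quad\text{(abrupt)},\qquad p_l(c+u)=\gamma_i\Big(1-\frac{u+1}{K_{i+1}}\Big)^+\quad\text{(gradual)}.$$
All other quotas equal the full width. Only $r_i$ has to act on the switch, since the later nodes pass on the direct symbols of these layers that they receive. The total quota $P(m)$ is nonincreasing in $m$.

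On links $i<l\le J$, both quotas are at most $\gamma_i(K_l-1-u)^+/K_l$. The direct symbols of slot $c+u$ therefore fit in the diagonals that began before $c$. Hence all diagonals $m\ge c$ of these layers are zero on these links.

In the abrupt layer, diagonal $c-g$ with $g\ge1$ has at most $g$ nonzero information cells. On links after $J$, we skip step $a$ of its diagonal batch if $a\le K_J-g$ and $r_{J-1}$ knew of the erasure in slot $c-g+a-1$. Lemma 2(b) permits this, because $\dim U\le g\gamma_i/K_J$.

We now bound the load, in the notation of Lemma 5. Let $\mathcal E$ be the set of pairs $(i,c)$, with $i<h$ and $c\in\mathcal W$, such that $r_{h-1}$ knows in slot $\tau$ that link $i$ erased slot $c$.

**The cost of an erasure.** Let $E_i(m)\le N_i$ be the number of pairs $(i,c)\in\mathcal E$ with $m\le c<m+K_{i+1}$. Put $v_i=K-\sum_{l=i}^{h-1}E_l(m)$, so that $v_i\ge K_i$ and $v_h=K$. By Lemma 5(b), every message batch with stamp $m\in\mathcal W$ has pace at least $v_1$. Moreover,
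$$\frac1{v_1}=\frac1K+\sum_{i<h}\frac{E_i(m)}{v_iv_{i+1}}\le\frac1K+\sum_{i<h}\frac{E_i(m)}{K_iK_{i+1}} .$$

Suppose that $r_{h-1}$ has heard of a rescue batch with stamp $m$, caused by link $i$. Then $(i,m)\in\mathcal E$, and every rescue batch with this stamp has pace at least $K_i$. We use the pace bound $K_i$ for weight $P(m)$ of these batches, and the bound $v_1$ for all remaining weight. Whether or not there is such a batch, Lemma 5(c) shows that the message batches with stamp $m$ contribute at most
$$\frac{k-P(m)}K+\big(k-P(m)\big)\sum_{i<h}\frac{E_i(m)}{K_iK_{i+1}}+\sum_{i:\,(i,m)\in\mathcal E}\frac{P(m)}{K_i}.\tag{10}$$

Sum the last two terms of (10) over $m\in\mathcal W$. A pair $(i,c)\in\mathcal E$ is counted in $E_i(m)$ for at most $K_{i+1}$ stamps $m\le c$, and these satisfy $P(m)\ge P(c)$. Its total share is therefore at most
$$\frac{k-P(c)}{K_i}+\frac{P(c)}{K_i}=\frac k{K_i}.\tag{11}$$

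**The saving from a switch.** The rest of the load consists of the diagonals and the first term of (10). Split this term among the layers as $(\gamma-p_h(m))/K$.

For each layer and each stamp, either the quota is full or the diagonal is zero. The layer therefore costs at most $\gamma/K$ for that stamp. These allowances add up to $k(K+N_j)/K$.

Fix $(i,c)\in\mathcal E$, and write $u=\tau-c$ and $\kappa=K_{i+1}\le K$. The two layers of this erasure use less than their allowances.

- In the abrupt layer, diagonal $c-g$ is in step $a=u+g+1$. If $a\le K-g$, nothing is sent for it: the cell is a zero information cell when $j\le J$, and the step is skipped when $j>J$. There are $\lfloor(K-1-u)^+/2\rfloor$ such values $g\ge1$, and their stamps lie in $\mathcal W$. Each saves $\gamma_i/K$.
- In the gradual layer, the stamp $c+x$ saves $p_h(c+x)/K$ for each $0\le x\le u$.

The total saving is $\gamma_iG/K$, where
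$$G=\Big\lfloor\frac{(K-1-u)^+}2\Big\rfloor+\sum_{x=0}^u\Big(1-\frac{x+1}\kappa\Big)^+ .$$
If $u\ge\kappa-2$, the sum equals $(\kappa-1)/2$. If $u<\kappa-2$, the floor is at least $(\kappa-2-u)/2$, and the sum equals $(u+1)\big(1-\frac{u+2}{2\kappa}\big)\ge(u+1)/2$. In both cases $G\ge(\kappa-1)/2$. Since $K\le K_J$ and $\kappa\ge K_1$,
$$\frac{\gamma_iG}K\ \ge\ \frac k{K_i}\cdot\frac{K_1(\kappa-1)}{4A_J\,\kappa}\ \ge\ \frac k{K_i}\cdot\frac{K_1-1}{4A_J}\ \ge\ \frac k{K_i}.$$

Different erasures have different layers, so each cost (11) is covered by its own saving. The load is thus at most $k(1+N_j/K)$. With Lemma 4, this proves the first claim.

If $N_J=N_{\max}$, then $\rho_j\le\rho_J$ for all $j>J$. Hence $1/C\le\max_{j\le J}(1+N_j/K_j)$. Theorem 2(a) gives $1/C\ge\max_j(1+N_j/K_j)$, and (2) follows. ∎

### E. Proof of Theorem 4

Use a single layer, with $p_j(t)=k$ for $j<J$ and $p_J(t)=0$.

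Consider a rescue batch with stamp $m\in\mathcal W$, caused by link $i<h$. Suppose that $m$ is the $\nu$-th latest slot of $\mathcal W$ erased by link $i$, so that $1\le\nu\le N_i$. In Lemma 5(b) we have $e_i\le\nu$, and $e_l\le N_l$ for $l>i$. The pace is therefore at least $K_{i+1}-\nu$.

For different pairs $(i,\nu)$, the numbers $K_{i+1}-\nu$ are distinct integers in $[K_1,K_h-1]$. For $j<J$, the rescue batches thus contribute at most $kS(K_j)$, and the diagonals contribute at most $k(1+N_j/K_j)$.

For $j\ge J$, all diagonals of link $J$ are zero, and each stamp has one batch of weight $k$. Its pace is $K_J$ unless it is a rescue batch. The load divided by $k$ is at most
$$\frac{K_J+N_j}{K_J}+\sum_{w=K_1}^{K_J-1}\Big(\frac1w-\frac1{K_J}\Big)=\frac{K_1+N_j}{K_J}+S(K_J).$$
Only the sliding window constraint was used, so the result holds in both models. ∎

## IV. The Redundancy for Every Delay

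*Proof of Corollary 1.* Let $M=K_1+N_{\max}$. The definition of $\Gamma$ gives
$$\ln\frac M{K_1}\le S(M)\le\Gamma\le\frac{N_{\max}}{K_1}.\tag{12}$$

*Lower bounds.* Theorem 2(b) gives $1/C>\Gamma$. If $N_{\max}\le K_1$, Theorem 2(c) with $b=N_{\max}$ gives $1/C-1\ge N_{\max}/(8K_1)\ge\Gamma/8$. Otherwise we take $b=K_1$ and obtain $1/C-1\ge\max\{1/8,\Gamma-1\}\ge\Gamma/9$.

*Upper bounds.* Apply Theorem 4, where $J$ is the first link with $K_J>M$, or $J=L+1$ if there is none. A link with $K_j\le M$ has $j\le J$ and $\rho_j\le1+N_j/K_j+S(K_j)$. There are three cases.

- If $K_j\le K_1+N_j$, then $\Gamma_j=S(K_j)+(K_1+N_j-K_j)/K_j$. Hence $\rho_j<\Gamma+2$.
- If $K_1+N_j<K_j\le M$, then $N_j/K_j<1$ and $S(K_j)\le\Gamma$. Hence $\rho_j<\Gamma+2$.
- If $K_j>M$, then $j\ge J\ge2$ and $M<K_J\le M+N_{\max}<2M$. Hence
$$\rho_j\le\frac M{K_J}+S(M)+\frac{K_J-M}M<\Gamma+2 .$$

Thus $1/C^{\rm sw}-1<\Gamma+1$, which is at most $2\Gamma$ when $\Gamma\ge1$. When $\Gamma<1$, the choice $J=1$ and (12) give
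$$\frac1{C^{\rm sw}}-1\le\frac{N_{\max}}{K_1}\le\exp(\Gamma)-1\le2\Gamma .$$
Since $C^{\rm sw}\le C$, all the bounds hold for both capacities. ∎

*Proof of Corollary 2.* Let $i$ be the first link with $N_i>0$, so that $K_j=K_1$ for $j\le i$. If $N_i=N_{\max}$, then Theorem 2(a) for link $i$ matches Theorem 4 with $J=1$, and the capacity is $R_0$.

Otherwise, take $J=i+1$ in Theorem 4. For $j<J$ we have $\rho_j=1+N_j/K_1<1/R_0$. For $j\ge J$, since $K_J=K_1+N_i>K_1$,
$$\rho_j\le1+\frac{N_{\max}-N_i}{K_J}+S(K_J)<1+\frac{N_{\max}-N_i}{K_1}+\frac{N_i}{K_1}=\frac1{R_0}.\qquad∎$$

**Remark 2.** Formula (2) needs a threshold that is linear in $A_J$. Take $N_1=\dots=N_L=1$ and $N_{L+1}=3$, so that $J=L+1$ and $A_J=L$. Let $T=N+\lceil\theta L\rceil$ with $0<\theta<1$ fixed. As $L\to\infty$, formula (2) would give
$$K_1\Big(\frac1C-1\Big)\to\max\Big\{1,\frac{3\theta}{1+\theta}\Big\}<\frac32 .$$
Theorem 2(c) with $b=3$ shows that the lower limit is at least $3/2$. Hence (2) fails for large $L$.

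## V. Numerical Results

The table evaluates the bounds for four networks. The notation $1^{(L)}$ stands for $L$ links with one erasure each. In the first two rows, Theorem 3 shows that the upper bound equals $C$.

| $(N_1,\dots,N_{L+1})$ | $T$ | Rate $R_0$ of [1] | Rate of Theorem 4 (both models) | Upper bound |
|---|---|---|---|---|
| $(1,2,2,2)$ | 11 | 0.714 | 0.731 ($J=2$) | $3/4$ |
| $(1,1,20)$ | 30 | 0.310 | 0.351 ($J=3$) | $11/31\approx0.355$ |
| $(1^{(10)},10)$ | 20 | 0.091 | 0.254 ($J=11$) | 0.332 |
| $(1^{(100)},100)$ | 200 | 0.010 | 0.161 ($J=101$) | 0.193 |

The last two rows belong to the family $(1^{(L)},L)$ with $T=N=2L$, for which $K_j=j$ for $j\le L+1$. Write $H_L=\sum_{i=1}^L1/i$. Theorem 4 with $J=L+1$ and Theorem 2(b) give
$$\frac1{1+H_L}\le C^{\rm sw}\le C\le\frac1{H_{L+1}} .$$
Both capacities are therefore asymptotic to $1/\ln L$, whereas $R_0=1/(L+1)$.

## VI. Extension to Longer Sliding Windows

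Theorem 3 uses each pair of layers only once, and we do not claim it for windows of length $T+1$. Its rate can still be approached with infinitely many erasures when the window is long.

**Proposition 1.** *Let $Q\ge1$ be an integer. Suppose that each link $j$ erases at most $N_j$ packets in any $(Q+1)T$ consecutive slots. Then every rate below $\frac Q{Q+1}\,C$ is achievable with delay $T$.*

*Proof.* Take a code for the deterministic model, and start a fresh copy of it every $T$ slots, beginning at a negative time. Each copy accepts messages for $QT$ slots and is then fed zeros for $T$ slots. In every slot $t\ge0$, there are $Q+1$ copies transmitting, of which $Q$ accept messages. Each copy runs for $(Q+1)T$ slots, so it sees at most $N_j$ erasures on link $j$. ∎

## VII. Concluding Remarks

In the deterministic model, and above the delay threshold of Theorem 3, the capacity is the smallest point-to-point capacity along the path, with each link's delay reduced only by the erasures of the later links. At shorter delays the earlier links can also matter. The quantity $\Gamma$ captures their effect up to constants in both models.

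Three questions remain open here. The best constant in the threshold lies between 1 and 4. Outside the case settled by Corollary 2, we have not found the exact capacity below the threshold or in the sliding window model. Finally, our packets are long, and it would be useful to know how much of the gain survives with short packets, as studied for one relay in [9].

## References

[1] E. Domanovitz, A. Khisti, W.-T. Tan, X. Zhu, and J. Apostolopoulos, "Streaming erasure codes over multi-hop relay network," arXiv:2006.05951, 2020.

[2] E. Martinian and C.-E. W. Sundberg, "Burst erasure correction codes with low decoding delay," *IEEE Trans. Inf. Theory*, 2004.

[3] A. Badr, P. Patil, A. Khisti, W.-T. Tan, and J. Apostolopoulos, "Layered constructions for low-delay streaming codes," *IEEE Trans. Inf. Theory*, 2017. arXiv:1308.3827.

[4] D. Leong and T. Ho, "Erasure coding for real-time streaming," in *Proc. IEEE ISIT*, 2012. arXiv:1207.3582.

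[5] S. L. Fong, A. Khisti, B. Li, W.-T. Tan, X. Zhu, and J. Apostolopoulos, "Optimal streaming erasure codes over the three-node relay network," *IEEE Trans. Inf. Theory*, 2020. arXiv:1806.09768.

[6] M. N. Krishnan, G. K. Facenda, E. Domanovitz, A. Khisti, W.-T. Tan, and J. Apostolopoulos, "High rate streaming codes over the three-node relay network," in *Proc. IEEE ITW*, 2021.

[7] G. K. Facenda, M. N. Krishnan, E. Domanovitz, S. L. Fong, A. Khisti, W.-T. Tan, and J. Apostolopoulos, "Adaptive relaying for streaming erasure codes in a three node relay network," *IEEE Trans. Inf. Theory*, vol. 69, no. 7, 2023. Numbering follows arXiv:2203.05102.

[8] G. K. Facenda et al., "On state-dependent streaming erasure codes over the three-node relay network," in *Proc. IEEE ISIT*, 2022.

[9] M. A. Kaleem, G. K. Facenda, and A. Khisti, "Subset adaptive relaying for streaming erasure codes," arXiv:2401.15056, 2024.

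[10] K. Wang, W. Ma, Z. Li, and Y. Zhang, "Rate optimal streaming codes under an extended delay profile for three-node relay networks," arXiv:2611.18137, 2026.

[11] K. Huang, X. Xie, C. Chen, W. Guan, X. Wang, and J. Zhang, "On the stochastic analysis of random linear streaming codes in multi-hop relay networks," arXiv:2512.15049, 2025.

[12] Ö. F. Tekin, S. Vyetrenko, T. Ho, and H. Yao, "Erasure correction for nested receivers," in *Proc. Allerton Conf.*, 2011.

[13] J. R. Roche, R. W. Yeung, and K. P. Hau, "Symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, 1997.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] S.-Y. R. Li, R. W. Yeung, and N. Cai, "Linear network coding," *IEEE Trans. Inf. Theory*, 2003.
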